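# Safeguarded Successive Piecewise Linearization without Kink Qualifications: Convergence and Rates for Tame or Generically Tilted Objectives

Claude

*Autonomous unpublished manuscript*

**Keywords** Piecewise smoothness, Abs-normal form, First-order minimality, Convergence rates, Growth conditions, Generic perturbations

**Abstract** We study the method LiPsMin of Fiege, Walther and Griewank for objectives composed of absolute values and elementals with Lipschitz derivatives. Two examples show that its cluster points need not be Clarke stationary. We add a sufficient decrease test and a step rule that needs at most two convex quadratic programs per iteration. If the iterates of the resulting method are bounded, every cluster point is first-order minimal. If the elementals are also tame, for instance analytic or semialgebraic, the whole sequence converges. If a tame objective grows with order $p$ at a cluster point, the convergence is quadratic for $p=1$, linear for $p=2$, and of order $k^{-1/(p-2)}$ for $p>2$. These rates are sharp. Without tameness, every bounded run converges linearly for almost every linear perturbation of the objective. No kink qualification or strict complementarity is assumed.

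## 1 Introduction

Successive piecewise linearization minimizes a piecewise smooth function $f$ through piecewise linear models with a proximal term. Griewank [10] introduced the approach and proved stationarity of cluster points for exactly solved subproblems and a conservative update of the proximal coefficient. Fiege, Walther and Griewank [9] developed it into the algorithm LiPsMin, in which the coefficient may also decrease and the inner solver PLMin stops at a stationary point of the model. Their main result [9, Theorem 4] asserts that all cluster points are Clarke stationary if the initial level set is bounded.

The strongest rates for this method that we know are those of Griewank and Walther [11]. They obtain linear convergence under the linear independence kink qualification (LIKQ), strict complementarity and second order sufficiency, and quadratic convergence to sharp minimizers. For a subclass of objectives, Jin, Wang and Chen [14] recently proved an $O(\epsilon^{-2})$ complexity bound for a related method.

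Convergence of the whole sequence is known in neighboring settings. These include tame SQP methods [3], globally solved Clarke regular models [18], and DC programs whose subtracted part is a finite maximum of smooth convex functions [16]. Quadratic growth is linked to linear convergence or error bounds in [1,5,7], and growth conditions for Goldstein-type methods on piecewise smooth functions are studied in [17]. Nondegeneracy under generic perturbations is known for semialgebraic functions [6], and for nonlinear programs whose constraints are perturbed as well [21]. These results do not cover the present method, whose models may contain arbitrarily nested and degenerate kinks.

In Sect. 3 we safeguard LiPsMin by a sufficient decrease test and show that the nonconvex subproblem can be replaced by at most two convex quadratic programs (QPs). For bounded runs of this method, Theorem 1 gives:

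- first-order minimality of all cluster points, with no further assumption;
- convergence of the whole sequence for tame elementals;
- sharp rates that depend only on the growth order of $f$ at an isolated minimizer, again for tame elementals (tameness is not needed for order one, nor for order two with $C^2$ elementals);
- linear convergence for $f(x)-v^\top x$ and almost every $v$, with only the smoothness assumed in [9].

The third item removes LIKQ and strict complementarity from the linear rate of [11]. The fourth cannot be obtained by making LIKQ generic, since a linear term leaves the kinks unchanged. The proofs rest on one observation: every step yields an approximate critical point of one of finitely many smooth Lagrangians, with bounded multipliers.

Sect. 4 shows that some change to LiPsMin is necessary. Theorem 4 of [9] fails as stated, both for exact subproblem solutions and for those returned by PLMin. The same section shows that our rates are sharp.

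## 2 Notation and Background

We write $\|\cdot\|$ for the Euclidean norm. Absolute values of vectors and matrices, and inequalities between them, are meant componentwise.

Let $f:\mathbb R^n\to\mathbb R$ be continuous. On an open set $D$ it is given by the evaluation procedure

$$z_i=F_i(x,a_1,\dots,a_{i-1}),\quad a_i=|z_i|\quad(i=1,\dots,s),\qquad f(x)=\varphi(x,a).$$

We put $w=(x,a)$ and $w(x)=(x,|z(x)|)$. As in [9], $F$ and $\varphi$ have locally Lipschitz first derivatives on an open set $W\supset w(D)$. In particular $w(\cdot)$ is locally Lipschitz.

We call the procedure *tame* if, near each point of $W$, both $F$ and $\varphi$ are definable in a fixed o-minimal structure on the real field [4]. Semialgebraic and real analytic elementals give tame procedures.

At $w=w(x)$ let $F'(w)=(Z,L)$ and $\varphi'(w)=(Y,J)$, split according to $(x,a)$. The matrix $L$ is strictly lower triangular, so $(I-|L|)^{-1}=\sum_m|L|^m\ge0$. The piecewise linearization of [9,10] is

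$$\hat z=z+Z\Delta x+L(|\hat z|-a),\qquad \Delta f(x;\Delta x)=Y\Delta x+J(|\hat z|-a). \tag{1}$$

Both $\hat z=\hat z(x;\Delta x)$ and $\Delta f$ are continuous in $(x,\Delta x)$. The following estimates are due to [10].

**Lemma 1** *Let $K\subset D$ be compact. There is $\ell$ such that, for all $x\in K$ and all $\Delta x$,*

$$\big\||\hat z|-a\big\|+|\Delta f(x;\Delta x)|\le\ell\|\Delta x\|.$$

*For each $\bar\delta$ there is $\gamma$ such that, for $x\in K$ and $\|\Delta x\|\le\bar\delta$,*

$$|f(x+\Delta x)-f(x)-\Delta f(x;\Delta x)|\le\tfrac\gamma2\|\Delta x\|^2 .$$

*Proof* By (1), $\big||\hat z|-a\big|\le(I-|L|)^{-1}|Z\Delta x|$, which gives the first claim.

Let $a^+=|z(x+\Delta x)|$. For small $\Delta x$, uniformly on $K$, Taylor expansion gives $z(x+\Delta x)=z+Z\Delta x+L(a^+-a)+O(\|\Delta x\|^2)$. Subtracting (1) and using triangularity yields $a^+-|\hat z|=O(\|\Delta x\|^2)$. Expanding $\varphi$ now proves the second claim for small steps. For the remaining steps it follows from the local boundedness of $f$. □

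In particular $f$ is directionally differentiable on $D$. A point is *first-order minimal* if $f'(x;d)\ge0$ for all $d$. Such a point is Clarke stationary, while the converse fails for $-|x|$ at $0$.

For $(i,\sigma)\in\{1,\dots,s\}\times\{-1,1\}$ define

$$h_{i,\sigma}(w)=a_i-\sigma F_i(w).$$

The vector of all these functions is $h$. For a set $A$ of index pairs, $h_A$ is the corresponding subvector, and for $\tau\in\{-1,1\}^s$ we put $h_\tau=(h_{i,\tau_i})_i$. We call $A$ *complete* if it contains at least one pair $(i,\sigma)$ for each $i$. The Lagrangian of a complete set is

$$\mathcal L_A(u)=\varphi(w)+\lambda^\top h_A(w),\qquad u=(w,\lambda).$$

Its full gradient is $\nabla\mathcal L_A=(\nabla_w\mathcal L_A,\,h_A)$.

## 3 Safeguarded Successive Piecewise Linearization

**Algorithm 1** *Choose $x^0\in D$, $\kappa>0$, $\mu\in[0,1]$ and $q^0\ge q^{lb}>0$. For $k=0,1,2,\dots$*

1. *Put $\breve q=(1+\kappa)q^k$. Compute $\Delta x^k$ at $x=x^k$ by a fixed one of the rules (G), (S), (Q) of Sect. 3.1.*
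2. *Call the iteration successful if*
$$f(x^k+\Delta x^k)\le f(x^k)-\tfrac\kappa4q^k\|\Delta x^k\|^2 .$$
*In that case set $x^{k+1}=x^k+\Delta x^k$. Otherwise set $x^{k+1}=x^k$.*
3. *Compute*
$$\hat q^{k+1}=\frac{2\,|f(x^k+\Delta x^k)-f(x^k)-\Delta f(x^k;\Delta x^k)|}{\|\Delta x^k\|^2},$$
*with $\hat q^{k+1}=0$ if $\Delta x^k=0$. Set $q^{k+1}=\max\{\hat q^{k+1},\ \mu q^k+(1-\mu)\hat q^{k+1},\ q^{lb}\}$.*

Step 3 is the update [9, (22) and (25)]. LiPsMin differs in Step 2, where it accepts every step that decreases $f$.

A run is *bounded* if its iterates stay in a compact subset of $D$. This holds if $\{f\le f(x^0)\}$ is bounded and contained in $D$, which is the assumption of [9].

### 3.1 Three Rules for the Subproblem

The regularized model is $m(\Delta x)=\Delta f(x;\Delta x)+\frac{\breve q}2\|\Delta x\|^2$. The first two rules are those of [9].

**(G)** Take a global minimizer of $m$.

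**(S)** Take any Clarke stationary point of $m$ with $m(\Delta x)\le0$. This is what PLMin is designed to return.

For the third rule let $w=w(x)$ and $\rho^\top=|J|(I-|L|)^{-1}+(1,\dots,1)$. For $\tau\in\{-1,1\}^s$ consider, in the unknown $\Delta w=(\Delta x,\Delta a)$,

$$\mathrm{QP}(\tau):\quad\min\ \varphi'(w)\Delta w+\rho^\top\big(h_\tau(w)+h_\tau'(w)\Delta w\big)+\tfrac{\breve q}2\|\Delta x\|^2\quad\text{s.t.}\quad h(w)+h'(w)\Delta w\ge0 .$$

This is a convex QP with $n+s$ variables and $2s$ constraints. Fix $\varepsilon>0$ and a sequence $\theta^0,\theta^1,\dots$ that runs through $\{-1,1\}^s$ with period $2^s$.

**(Q)** Let $j$ be the number of successful iterations so far. Put $\tau_i=\operatorname{sign}z_i(x)$ if $|z_i(x)|>\varepsilon$, and $\tau_i=\theta^j_i$ otherwise. Solve QP($\tau$). If its value is positive, solve it again with a pattern satisfying $\tau_iz_i(x)=|z_i(x)|$ for all $i$. Take $\Delta x$ from the last solution.

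Nearly active pieces were used in DC programming in [19], and the idea of spreading them over consecutive iterations appears in [16]. The convex majorant is related to the DC splitting in [12] and the exact penalty in [14].

**Lemma 2** *Let $\Delta w$ be feasible for QP($\tau$), and let $e=h_\tau(w)+h_\tau'(w)\Delta w\ge0$. Then*

$$\big|a+\Delta a-|\hat z|\big|\le(I-|L|)^{-1}e,\qquad \varphi'(w)\Delta w+\rho^\top e\ge\Delta f(x;\Delta x)+\|e\|_1 .$$

*Proof* Put $\alpha=a+\Delta a$ and $\zeta=z+Z\Delta x+L\Delta a$. Feasibility means $\alpha\ge|\zeta|$, and therefore $0\le\alpha-|\zeta|\le e$. Since $\zeta-\hat z=L(\alpha-|\hat z|)$, we obtain

$$\big|\alpha-|\hat z|\big|\le e+|L|\,\big|\alpha-|\hat z|\big|.$$

This proves the first inequality. The second follows from $\varphi'(w)\Delta w-\Delta f(x;\Delta x)=J(\alpha-|\hat z|)$ and the definition of $\rho$. □

For every $d\in\mathbb R^n$, the lifted step $(d,|\hat z(x;d)|-a)$ is feasible for QP($\tau$). Its objective value is

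$$m(d)+\sum_i\rho_i\big(|\hat z_i(x;d)|-\tau_i\hat z_i(x;d)\big). \tag{2}$$

Thus QP($\tau$) is feasible, and by Lemma 2 it is bounded below. Hence it has a solution. Taking $d=0$ in (2) shows that the second QP in rule (Q) has a nonpositive value. By Lemma 2, all three rules therefore give

$$\Delta f(x;\Delta x)+\tfrac{\breve q}2\|\Delta x\|^2\le0 . \tag{3}$$

**Lemma 3** *Let $K\subset D$ be compact. There is $C$ with the following property. For each step $\Delta x$ computed by (G), (S) or (Q) at some $x\in K$, there are a complete set $A$, a multiplier $\lambda$ and a vector $\Delta w=(\Delta x,\Delta a)$ such that, with $w=w(x)$ and $e_A=h_A(w)+h_A'(w)\Delta w$,*

*a) $\|\lambda\|\le C$ and $\|\Delta w\|+\|e_A\|\le C\|\Delta x\|$,*

*b) $\nabla_w\mathcal L_A(w,\lambda)=-(\breve q\Delta x,0)$,*

*c) $f(x)+\Delta f(x;\Delta x)+\|e_A\|\le\mathcal L_A(w,\lambda)$.*

*Proof* Rule (G) is a special case of (S). For (S), take $\Delta a=|\hat z|-a$ and $A=\{(i,\sigma):\sigma\hat z_i=|\hat z_i|\}$. Then $e_A=0$, and Lemma 1 bounds $\Delta w$.

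Near $\Delta x$, the function $\Delta f(x;\cdot)$ is a continuous selection of affine functions, one for each $\tau$ with $(i,\tau_i)\in A$ for all $i$. With $\Sigma=\operatorname{diag}\tau$, their gradients are given by

$$g_\tau^\top=Y+J(I-\Sigma L)^{-1}\Sigma Z .$$

The multiplier $\lambda_\tau^\top=-J(I-\Sigma L)^{-1}$, placed on the pairs $(i,\tau_i)$ and extended by zero, is bounded on $K$. It satisfies $\nabla_w\mathcal L_A(w,\lambda_\tau)=(g_\tau,0)$. By Clarke stationarity, $-\breve q\Delta x$ is a convex combination of the $g_\tau$ [20, Prop. 4.3.1]. The same combination of the $\lambda_\tau$ satisfies a) and b).

For (Q), let $\Delta w$ solve the last QP, with pattern $\tau$ and Karush–Kuhn–Tucker multiplier $\nu\ge0$. Its value is nonpositive, so Lemmas 1 and 2 give $\|e\|_1\le\ell\|\Delta x\|$ and then $\|\Delta a\|\le C\|\Delta x\|$.

Let $A$ consist of the pairs $(i,\tau_i)$ and the active constraints. Let $\lambda$ be $\rho$, placed on the pairs $(i,\tau_i)$, minus $\nu$. Then b) is the stationarity condition of the QP. Its $a_i$-component reads

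$$\nu_{i,1}+\nu_{i,-1}=J_i+\rho_i+\sum_{l>i}L_{li}\,(\nu_{l,1}-\nu_{l,-1}-\tau_l\rho_l).$$

Since $\nu\ge0$, backward induction on $i$ bounds $\nu$ uniformly on $K$. Moreover $\|e_A\|=\|e\|$, and complementarity gives $\lambda^\top e_A=\rho^\top e$. This proves a).

For all rules, b) implies

$$\mathcal L_A(w,\lambda)-\breve q\|\Delta x\|^2=f(x)+\varphi'(w)\Delta w+\lambda^\top e_A .$$

The right side is at least $f(x)+\Delta f(x;\Delta x)+\|e_A\|$. This is immediate for (S) and follows from Lemma 2 for (Q). Hence c) holds. □

### 3.2 Two Inequalities for the Lagrangians

The first inequality is a blockwise version of the Bochnak–Łojasiewicz inequality, proved by the usual curve selection argument. It separates the distance in $w$ from the distance in $\lambda$. This matters because the multipliers need not be unique.

**Lemma 4** *Let the procedure be tame, and let $\nabla\mathcal L_A(u^*)=0$ with $u^*=(w^*,\lambda^*)$. Then, for all $u$ near $u^*$,*

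$$\mathcal L_A(u)-\mathcal L_A(u^*)\le\|w-w^*\|_1\,\|\nabla_w\mathcal L_A(u)\|+\|\lambda-\lambda^*\|_1\,\|h_A(w)\| .$$

*Proof* Suppose not. The curve selection lemma [4] gives a continuous definable curve $u(t)$ with $u(0)=u^*$ that violates the inequality for all small $t>0$. By the monotonicity theorem [4], after shrinking the interval, the curve is $C^1$ for $t>0$ and all its components are monotone.

The functions $\|\nabla_w\mathcal L_A(u(t))\|$ and $\|h_A(w(t))\|$ may also be taken monotone. They are nonnegative and vanish at $t=0$, so they are nondecreasing. Now integrate

$$\tfrac{d}{dt}\mathcal L_A(u(t))=\nabla_w\mathcal L_A^\top w'+h_A^\top\lambda'$$

from $0$ to $t$. Monotonicity of the components gives $\int_0^t\|w'\|\le\|w(t)-w^*\|_1$, and likewise for $\lambda$. Hence the inequality holds at $u(t)$, a contradiction. □

For $v\in\mathbb R^n$ let $f_v(x)=f(x)-v^\top x$. Its procedure has the output function $\varphi(w)-v^\top x$, and its Lagrangians are $\mathcal L_A^v=\mathcal L_A-v^\top x$. The next estimate is of the kind associated with noncritical multipliers [13]. The constraints $h_A$ are not perturbed, and their rank is arbitrary.

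**Lemma 5** *There is a Lebesgue null set $N\subset\mathbb R^n$, depending only on $F$ and $\varphi$, with the following property. If $v\notin N$, $A$ is complete and $\nabla\mathcal L^v_A(u^*)=0$, then there is $C$ such that*

$$\|w-w^*\|\le C\|\nabla\mathcal L_A^v(u)\|\qquad\text{for all }u=(w,\lambda)\text{ near }u^* .$$

*Proof* *Charts.* Fix a complete $A$. Consider subsets $R\subset A$ and $B\subset\{1,\dots,n\}$ with $\#R+\#B=n+s$, and put $\Theta(w)=(x_B,h_R(w))$.

Suppose $h_R=0$ and $\Theta'$ is invertible at some point. Then $\Theta$ maps an open neighborhood $O$ of this point diffeomorphically onto a product $U\times V$ of balls, with $0\in V$ and $\Theta^{-1}$ Lipschitz. The map $\omega(t)=\Theta^{-1}(t,0)$, $t\in U$, has a locally Lipschitz derivative, and

$$\|w-\omega(x_B)\|\le C\|h_R(w)\|\qquad(w\in O). \tag{4}$$

For each triple $(A,R,B)$, fix countably many such charts that cover all these points.

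*The exceptional set.* Consider a chart with $B\ne\emptyset$. Let $\chi(t)$ collect the $x$-components of $\omega(t)$ outside $B$. For $b\in\mathbb R^{n-\#B}$ define

$$g(t,b)=\nabla(\varphi\circ\omega)(t)-\chi'(t)^\top b,\qquad \Gamma(t,b)=(g(t,b),b),\qquad P(t)=(h_A\circ\omega)'(t).$$

These maps are locally Lipschitz. We regard $\Gamma$ as taking values in $\mathbb R^n$, with blocks indexed by $B$ and its complement $B^c$.

Call $t$ *regular* if $\nabla(\varphi\circ\omega)$, $\chi'$ and $P$ are differentiable at $t$, and if $P(t)=0$ implies $P'(t)=0$. A Lipschitz map is differentiable almost everywhere, and its derivative vanishes almost everywhere on its zero set [8, Sect. 3.1]. Thus almost every $t$ is regular. At regular $t$ we have $\det\Gamma'(t,b)=\det\partial_tg(t,b)$ for every $b$.

Let $E$ be the set of $(t,b)$ for which $t$ is not regular or this determinant vanishes. By the area formula [8, Sect. 3.3], the measure of $\Gamma(E)$ is at most $\int_E|\det\Gamma'|=0$. Let $N$ be the union of the sets $\Gamma(E)$ over all charts.

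*The estimate.* Let $v\notin N$ and $\nabla\mathcal L^v_A(u^*)=0$, and put $T=\ker h_A'(w^*)$. Choose $\tau$ with $(i,\tau_i)\in A$ for all $i$. If $(0,\xi_a)\in T$, then $(I-\operatorname{diag}(\tau)L)\xi_a=0$ with $L=\partial_aF(w^*)$, so $\xi_a=0$. Hence $T$ projects injectively into the $x$-space.

We can therefore choose $B$ such that the coordinates $x_B$ map $T$ isomorphically onto $\mathbb R^{\#B}$. Let $R$ index a basis of the rows of $h_A'(w^*)$. Then $\Theta'(w^*)$ is invertible, so $w^*$ lies in one of our charts. If $B=\emptyset$, then $\omega$ is the single point $w^*$ and (4) is the claim.

Otherwise write $w^*=\omega(t^*)$. The range of $\omega'(t^*)$ lies in $\ker h_R'(w^*)=T$, so $P(t^*)=0$. The chain rule gives

$$\omega'(t)^\top\nabla_w\mathcal L^v_A(\omega(t),\lambda)=g(t,v_{B^c})-v_B+P(t)^\top\lambda . \tag{5}$$

At $(t^*,\lambda^*)$ this shows that $v=\Gamma(t^*,v_{B^c})$. Since $v\notin N$, the point $t^*$ is regular and $H=\partial_tg(t^*,v_{B^c})$ is invertible. Regularity gives $P(t)=o(\|t-t^*\|)$. Hence the right side of (5) equals $H(t-t^*)+o(\|t-t^*\|)$, uniformly for bounded $\lambda$.

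For $u$ near $u^*$ take $t=x_B$. Then (5) and (4) yield

$$\|t-t^*\|\le C\|\nabla_w\mathcal L_A^v(\omega(t),\lambda)\|\le C'\big(\|\nabla_w\mathcal L_A^v(u)\|+\|h_A(w)\|\big).$$

The claim follows from $\|w-w^*\|\le\|w-\omega(t)\|+\|\omega(t)-\omega(t^*)\|$ and (4). □

### 3.3 Convergence Results

Fix a bounded run and put $f^*=\lim f(x^k)$. From now on $C$ denotes a constant that may depend on the run and may change from line to line.

**Lemma 6** *The coefficients $q^k$ are bounded. There is $M$ such that any $M$ consecutive iterations include a successful one. If $\mu=1$, only finitely many iterations are unsuccessful.*

*Proof* By (3) and Lemma 1, $\|\Delta x^k\|\le2\ell/q^{lb}$. Hence $\hat q^{k+1}\le\gamma$ and $q^{lb}\le q^k\le\bar q:=\max\{q^0,\gamma\}$.

In an unsuccessful iteration, (3) gives

$$f(x^k+\Delta x^k)-f(x^k)-\Delta f(x^k;\Delta x^k)>\tfrac12\big(1+\tfrac\kappa2\big)q^k\|\Delta x^k\|^2 .$$

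Thus $q^{k+1}>(1+\kappa/2)q^k$. Any $M$ with $(1+\kappa/2)^Mq^{lb}>\bar q$ will do. For $\mu=1$ the sequence $q^k$ is nondecreasing, so such increases occur only finitely often. □

Let $k_0<k_1<\dots$ be the successful iterations, and put

$$y^j=x^{k_j},\qquad\delta_j=\|\Delta x^{k_j}\|,\qquad r_j=f(y^j)-f^*\ge0 .$$

Each $x^k$ equals some $y^j$ with $j\ge\lfloor k/M\rfloor$. Therefore geometric and polynomial rates in $j$ carry over to $k$. We say that the run *converges linearly* if $r_{j+1}\le\vartheta r_j$ for some $\vartheta<1$ and all large $j$, and the iterates $x^k$ converge R-linearly.

Let $A_j,\lambda^j,\Delta w^j$ be given by Lemma 3 in iteration $k_j$. Put $w^j=w(y^j)+\Delta w^j$ and $u^j=(w^j,\lambda^j)$.

**Lemma 7** *With $c=\kappa q^{lb}/4$, one has for all large $j$*

$$r_j-r_{j+1}\ge c\,\delta_j^2, \tag{6}$$

$$\|\nabla\mathcal L_{A_j}(u^j)\|\le C\delta_j, \tag{7}$$

$$r_{j+1}+\|h_{A_j}(w^j)\|\le\mathcal L_{A_j}(u^j)-f^*+C\delta_j^2 . \tag{8}$$

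*If $r_{j+1}\le C\delta_j^2$ for all large $j$, then the run converges linearly.*

*Proof* Step 2 gives (6), so $\delta_j\to0$. For large $j$ the segment from $w(y^j)$ to $w^j$ therefore lies in a fixed compact subset of $W$. Taylor expansion and Lemma 3 a), b) give

$$\nabla_w\mathcal L_{A_j}(u^j)=O(\delta_j),\qquad h_{A_j}(w^j)=e_{A_j}+O(\delta_j^2),\qquad \mathcal L_{A_j}(u^j)=\mathcal L_{A_j}(w(y^j),\lambda^j)+O(\delta_j^2).$$

This proves (7). Together with Lemma 3 c) and Lemma 1, it also proves (8).

If $r_{j+1}\le C\delta_j^2$, then (6) gives $r_{j+1}\le\frac{C}{C+c}r_j$. Hence $\delta_j\le(r_j/c)^{1/2}$ decays geometrically. □

Call a subsequence *settled* if $A_j=A$ is constant along it and $u^j$ converges to some $u^*=(w^*,\lambda^*)$. Every subsequence contains a settled one. Consequently, an $O$-estimate that holds along each settled subsequence holds for all large $j$. Otherwise we could choose indices violating it with the constants $1,2,3,\dots$ and extract a settled subsequence from them.

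Along a settled subsequence, $w^*=w(x^*)$ for a cluster point $x^*$, and (7) gives $\nabla\mathcal L_A(u^*)=0$. In particular $h_A(w^*)=0$, so

$$\mathcal L_A(w^*,\lambda)=f(x^*)=f^*\qquad\text{for every }\lambda . \tag{9}$$

Put $t_j=\|w^j-w^*\|$. Expanding $\mathcal L_A(\cdot,\lambda^j)$ at $w^j$ and using (7) and (9), we get $\mathcal L_A(u^j)-f^*=O(\delta_jt_j+t_j^2)$. By (8),

$$r_{j+1}\le C(\delta_j+t_j)^2 . \tag{10}$$

We can now prove the main result.

**Theorem 1** *Let $f$ be as in Sect. 2, and consider a bounded run of Algorithm 1 with rule (G), (S) or (Q).*

*(i) With rule (G) or (Q), every cluster point is first-order minimal.*

*(ii) If the procedure is tame, then $\sum_k\|x^{k+1}-x^k\|<\infty$. In particular, the iterates converge.*

*(iii) Suppose a cluster point $x^*$ satisfies $f(x)\ge f(x^*)+\beta\|x-x^*\|^p$ near $x^*$, for some $\beta>0$ and $p\ge1$. Then $x^k\to x^*$, and the following rates hold.*

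- *a) If $p=1$, then $\|y^{j+1}-x^*\|\le C\|y^j-x^*\|^2$ for all large $j$.*
- *b) If $p=2$, and the procedure is tame or $F,\varphi\in C^2$, then the run converges linearly.*
- *c) If $p>2$ and the procedure is tame, then $\|x^k-x^*\|=O(k^{-1/(p-2)})$ and $f(x^k)-f^*=O(k^{-p/(p-2)})$.*

*(iv) Let $N$ be the null set of Lemma 5. For $v\notin N$, every bounded run on $f_v$ converges linearly, for all starting points, all parameters and all three rules.*

*Proof* **(i)** Let $x^*$ be a cluster point. Take $d$ so small that $\hat z_i(x^*;d)$ has the sign of $z_i(x^*)$ whenever $z_i(x^*)\ne0$. We claim that

$$\Delta f(x^*;d)+\tfrac12(1+\kappa)\bar q\,\|d\|^2\ge0 . \tag{11}$$

Under (G), $m(d)\ge m(\Delta x^{k_j})\ge-\ell\delta_j$ in iteration $k_j$. Passing to the limit along $y^j\to x^*$ gives (11).

Under (Q), choose $\tau^*$ with $\tau_i^*\hat z_i(x^*;d)=|\hat z_i(x^*;d)|$ for all $i$. Take a subsequence $y^j\to x^*$ and shift each index by less than $2^s$ so that $\theta^j=\tau^*$. Since $\delta_j\to0$, the shifted subsequence still tends to $x^*$.

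For large $j$ in this subsequence, the first pattern tried in iteration $k_j$ is $\tau^*$. Indeed, if $z_i(x^*)\ne0$, both possible choices of $\tau_i$ equal $\tau_i^*$. If $z_i(x^*)=0$, then eventually $|z_i(y^j)|\le\varepsilon$.

The value of QP($\tau^*$) is either positive, or this QP supplies the step. In both cases the value is at least $-\ell\delta_j$, by Lemmas 1 and 2. It is also at most the expression (2), in which the sum tends to zero. This proves (11).

By (11) and Lemma 1, $f(x^*+d)\ge f(x^*)-C\|d\|^2$ for all small $d$. Hence $x^*$ is first-order minimal.

**(ii)** We use Kurdyka's inequality [15] in the form of [2, Theorem 4.1]. Let $g$ be $C^1$ and definable near $u^*$. Then there are $\eta>0$ and a continuous concave $\psi$ on $[0,\eta)$, with $\psi(0)=0$ and with a continuous positive derivative on $(0,\eta)$, such that

$$\psi'(g(u)-g(u^*))\,\|\nabla g(u)\|\ge1$$

for all $u$ near $u^*$ with $0<g(u)-g(u^*)<\eta$.

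For each $A$, the limits of the settled subsequences with index set $A$ form a compact set on which $\mathcal L_A=f^*$. Cover these sets by finitely many such neighborhoods and let $\psi$ be the sum of the corresponding functions. Put $b_j=\mathcal L_{A_j}(u^j)-f^*$, which tends to zero. Let $C$ be a common constant for (7) and (8). Then, for large $j$,

$$b_j>0\quad\Longrightarrow\quad C\psi'(b_j)\,\delta_j\ge1 .$$

If some $r_j$ vanishes, the iterates are eventually constant by (6). Otherwise (8) shows that $b_j\ge r_{j+1}/2$ or $C\delta_j^2\ge r_{j+1}/2$. In both cases the concave function $\Psi(r)=2C\psi(r/2)+2\sqrt{2Cr}$ satisfies

$$\Psi'(r_{j+1})\,\delta_j\ge1 .$$

The telescoping argument of [2] now applies. By concavity and (6),

$$\Psi(r_j)-\Psi(r_{j+1})\ge\Psi'(r_j)\,c\,\delta_j^2\ge c\,\delta_j^2/\delta_{j-1}.$$

Hence $2\delta_j\le\delta_{j-1}+(\Psi(r_j)-\Psi(r_{j+1}))/c$. Summation gives $\sum_j\delta_j<\infty$.

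**(iii)** All cluster points have the value $f^*$, so $x^*$ is isolated among them. The set of cluster points is connected, because the sequence is bounded and $\delta_j\to0$. Hence $x^k\to x^*$.

Put $d_j=\|y^j-x^*\|$. Every settled subsequence has $w^*=w(x^*)$. For large $j$,

$$\beta d_{j+1}^p\le r_{j+1},\qquad t_j\le C(d_{j+1}+\delta_j),\qquad\delta_j\le d_j+d_{j+1}. \tag{12}$$

*The case $p=1$.* By (10) and (12), $\beta d_{j+1}\le C(d_j+d_{j+1})^2$. Since $d_{j+1}\to0$, this proves a).

*The tame case with $p\ge2$.* Along a settled subsequence, eventually $\|\lambda^j-\lambda^*\|_1\le1$. Lemma 4 and (7) then give

$$\mathcal L_A(u^j)-f^*\le Ct_j\delta_j+\|h_A(w^j)\| .$$

The last term cancels against the left side of (8). With (12) we obtain, for all large $j$,

$$r_{j+1}\le C\delta_j\big(r_{j+1}^{1/p}+\delta_j\big).$$

Thus $r_{j+1}^{1-1/p}\le2C\delta_j$ or $r_{j+1}\le2C\delta_j^2$. Since $p\ge2$ and $r_{j+1}\to0$, in both cases

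$$r_{j+1}^{1+\alpha}\le C\delta_j^2,\qquad\alpha=1-2/p .$$

For $p=2$, Lemma 7 gives b).

For $p>2$ we may assume that all $r_j$ are positive. By (6), $r_{j+1}^{1+\alpha}\le C(r_j-r_{j+1})$. If $r_j\le2r_{j+1}$, then

$$r_{j+1}^{-\alpha}-r_j^{-\alpha}\ge\alpha r_j^{-1-\alpha}(r_j-r_{j+1})\ge\alpha2^{-1-\alpha}/C .$$

Otherwise the same difference is at least $(2^\alpha-1)r_0^{-\alpha}$. Hence $r_j=O(j^{-1/\alpha})$, and (12) gives c).

*The $C^2$ case with $p=2$.* By (10) and Lemma 7, it suffices to show $t_j=O(\delta_j)$ along each settled subsequence. If this fails, pass to a further subsequence with $t_j>0$, $\delta_j/t_j\to0$ and $(w^j-w^*)/t_j\to\xi$.

By (7), $h_A(w^j)=o(t_j)$, so $h_A'(w^*)\xi=0$. Since $\nabla_w\mathcal L_A(u^*)=0$, also $\varphi'(w^*)\xi=0$. Therefore $\xi^\top\nabla_w\mathcal L_A(w^*,\lambda^j)=0$ for every $j$. With $H=\nabla^2_{ww}\mathcal L_A(u^*)$ we get

$$o(t_j)=\xi^\top\nabla_w\mathcal L_A(u^j)=t_j\,\xi^\top H\xi+o(t_j),$$

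and so $\xi^\top H\xi=0$. A second order expansion at $w^j$, together with (7) and (9), gives

$$f^*=\mathcal L_A(w^*,\lambda^j)=\mathcal L_A(u^j)+O(\delta_jt_j)+\tfrac12t_j^2\,\xi^\top H\xi+o(t_j^2).$$

Hence $r_{j+1}=o(t_j^2)$ by (8). But (12) gives $d_{j+1}\ge t_j/(2C)$ and thus $r_{j+1}\ge\beta t_j^2/(4C^2)$. This contradiction completes b).

**(iv)** Apply the preceding lemmas to $f_v$. Along each settled subsequence, Lemma 5 and (7) give $t_j=O(\delta_j)$, and (10) gives $r_{j+1}=O(\delta_j^2)$. This estimate therefore holds for all large $j$, and Lemma 7 applies. □

Much of the theorem carries over to the original acceptance test.

**Corollary 1** *Consider a bounded run of LiPsMin, that is, of Algorithm 1 with rule (G) or (S) and with every decreasing step accepted.*

*a) If $\mu=1$, all statements of Theorem 1 hold.*

*b) For every $\mu\in[0,1]$ and $v\notin N$, the values $f_v(x^k)$ of such a run on $f_v$ converge R-linearly.*

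*Proof* The proof of Lemma 6 is unchanged. For $\mu=1$, a tail of the run is therefore a run of Algorithm 1, which proves a).

For general $\mu$, define $y^j=x^{k_j}$ as before. Then $f_v(y^{j+1})\le f_v(y^j+\Delta x^{k_j})$, so (6)–(10) remain valid. The proof of (iv) gives $r_{j+1}\le\vartheta r_j$ for large $j$. Lemma 6 and the monotonicity of the values prove b). □

## 4 Counterexamples and Sharpness

The first two examples satisfy the hypotheses of [9, Theorem 4]. Their objectives are coercive and have polynomial elementals. Every step in them is accepted by LiPsMin.

**Example 1 (simple decrease is not enough)** Let

$$f(x)=x_1^8+\pi(x_1)+\tfrac18x_2^2,\qquad\pi(t)=\max\{-8t,\ \min\{t,2-3t\},\ -1\}.$$

The function $\pi$ has the slopes $-8,1,-3,0$, with kinks at $0,\frac12,1$. It is reproduced exactly by the piecewise linearization. Run LiPsMin with rule (G), $\kappa=1$, $q^{lb}=\frac12$, any $\mu\in[0,1)$ and any $q^0>1$, starting at $(0,1)$.

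The subproblem separates. Each step multiplies $x_2$ by $1-1/(8q^k)\in[\frac34,1)$, so $0<|\Delta x_2|\le\frac14$. The new first coordinate $t$ is determined as follows.

- At $x_1=0$ it minimizes $\pi(t)+q^kt^2$. The minimizer is $0$ for $q^k>1$ and $1$ for $q^k<1$, with a tie at $q^k=1$.
- While $x_1$ stays at $0$, we have $\hat q^{k+1}=\frac14$. Since $\mu<1$, the coefficient falls, and after finitely many steps $x_1$ jumps to $1$. After the jump, $q^{k+1}=(2+\Delta x_2^2/4)/(1+\Delta x_2^2)\in(1,2]$.
- At $x_1=1$ with $q^k\le2$, it minimizes $\pi(t)+8t+q^k(t-1)^2$. This function decreases for $t<0$ and increases for $t>0$. Hence $x_1$ returns to $0$, with $q^{k+1}=(14+\Delta x_2^2/4)/(1+\Delta x_2^2)\le14$.

The function $x_1^8+\pi(x_1)$ vanishes at both $0$ and $1$, and $x_2$ decreases strictly. So every step decreases $f$, and the cycle repeats forever. The $q^k$ are bounded, so $x_2\to0$. Thus $(1,0)$ is a cluster point. Its Clarke subdifferential is $[5,8]\times\{0\}$, which does not contain zero.

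The proof in [9] controls the steps only along a subsequence on which $q^k$ tends to its upper limit. That subsequence misses the jumps in this example.

**Example 2 (stationary points of the model are not enough)** Let

$$f(x)=x^2-x+2\max\{0,x-x^2\}-2\max\{0,x\}.$$

Then $f=x^2-x$ for $x\le0$, and $f=-x^2-x$ on $[0,1]$. Thus $f$ is $C^1$ near $0$ with $f'(0)=-1$. Choose $q^{lb}\le2\le q^0$ and $-1/((1+\kappa)q^0)\le x^0<0$.

At a base point $x<0$, the model as a function of $y=x+\Delta x$ has kinks at $0$ and at

$$x^+=-\frac{x^2}{1-2x}\in(x/2,0).$$

If $\breve q|x|\le1$, the regularized model has the slope $2x-1+\breve q(y-x)<0$ for $y<x^+$. On $(x^+,0)$ its slope is $1-2x+\breve q(y-x)>0$. Hence $x^+$ solves the first QP of PLMin and is a strict local minimizer of the model, so PLMin returns it.

This step gives $\hat q=2$. By induction, $q^k\in[2,q^0]$ and $\breve q|x^k|\le1$ for all $k$, and every iteration is successful. The iterates converge to $0$, which is not Clarke stationary. Rule (S) therefore cannot be included in Theorem 1(i).

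**Example 3 (the rates are sharp)** In each case we start at a small $x^0>0$ and use rule (G).

- For $f=|x+x^2|$ the step is the Newton step, $x^{k+1}=(x^k)^2/(1+2x^k)$. The order of convergence is exactly two.
- For $f=x^2/2$ and $q^{lb}\ge1$, each step multiplies the error by at least $\kappa/(1+\kappa)$. The same holds for every tilt, so (iii) b) and (iv) cannot be made superlinear.
- Let $f=|x|^p$ with $p>2$, regarded as a single smooth elemental. Then $x^{k+1}\ge x^k-p(x^k)^{p-1}/q^{lb}$, so $x^k$ is bounded below by a positive multiple of $k^{-1/(p-2)}$. Hence (iii) c) is sharp, and an exceptional set is needed in (iv).

## 5 Conclusion and Outlook

With a sufficient decrease test and rule (Q), successive piecewise linearization needs at most two convex QPs per iteration, and all cluster points of a bounded run are first-order minimal. Such a run converges if the procedure is tame, and it converges linearly after almost every tilt. At strict minimizers of tame objectives, the growth order of $f$ gives the sharp worst-case rate, however degenerate the kinks are.

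All rates are asymptotic, and their constants depend on the run. Rule (Q) may need up to $2^s$ successful iterations to try the sign pattern that reveals a descent direction, so we claim no polynomial bound on the total work. We have not tested the method numerically. It remains open whether the iterates of unmodified LiPsMin with $\mu<1$ converge for almost every tilt, as its function values do at a linear rate.
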